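\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Anchored alternating reflections attain the optimal constant\\ for the smoothed duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to an additive constant, how many matrix-vector products are needed to reduce the self-centered smoothed gap of a convex-concave saddle point problem with linear coupling.
Let $L$ bound the norm of the coupling and $R$ the initial distance to a saddle point.
We give an algorithm that reaches the value $2L^2R^2/(\beta(N-1)^2)$ with $N$ products, for all smoothing parameters $\beta>0$ at once, and we prove that no deterministic algorithm can guarantee less than $2L^2R^2/(\beta(N+4)^2)$.
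The leading constants of the earlier upper and lower bounds differed by a factor 16.
For the usual duality gap on bounded domains, the same algorithm is exactly minimax optimal for every $N \geq 2$.
\end{abstract}

\section{Introduction}

Since Nesterov's work on smoothing \cite{Nes05}, it has been known that problems of the form $\min_x \max_y f(x) + \langle Ax,y\rangle - g^*(y)$ with bounded domains can be solved at the rate $O(1/N)$ with $N$ multiplications by $A$ or $A^\top$. On unbounded domains the duality gap may be infinite, and the smoothed gap of \cite{TDFC18} takes its place. Its self-centered version $G_\beta$, defined in \cite{Fer23}, can be evaluated along the iterations and vanishes exactly at saddle points. Fercoq \cite{Fer25} proposed to minimize it by accelerated proximal gradient descent. His main result, \cite[Theorem 2]{Fer25}, is the bound $G_{\beta_K}(z_K) \in O(K^{\bar c-1})$ after $K$ iterations, where $\beta_K$ is a prescribed sequence of order $1/K$ and $\bar c \in (0,1)$ depends on the tuning.

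Better exponents are available from other methods. Suppose that $\|A\| \leq L$ and that the initial point is within distance $R$ of a saddle point. The reflected Halpern version of the Primal-Dual Hybrid Gradient method (PDHG) finds a Karush-Kuhn-Tucker (KKT) residual of norm at most $4LR/N$ \cite{LY24,SYZZ25,LCYW26}, and this implies $G_\beta \leq 8L^2R^2/(\beta N^2)$. Lower bounds for linear equations \cite{Nem92,YR21} show that the order is optimal, but their leading term is only $L^2R^2/(2\beta N^2)$. The number of products required for a given accuracy was therefore known only within a factor 4.

In this work, we remove this factor by improving both sides. Our algorithm alternates a primal and a dual reflected proximal step, moves towards the initial point after \emph{each} of them, and produces its output with one specially weighted step (Theorem~\ref{thm:upper}). It uses the same primitives as PDHG. Our lower bound makes the primal and the dual equations compete for the same products (Theorem~\ref{thm:lower}). Together, these results show that no deterministic algorithm can save more than five products over ours in the worst case, whatever the smoothing parameter and the accuracy. When the domains lie in balls of radii $D_x$ and $D_y$, the same algorithm attains the exact minimax value of the duality gap (Theorem~\ref{thm:exact}). The table gives the comparison, with leading terms only for the earlier bounds.

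\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
$N$ products & smoothed gap $G_\beta$ & duality gap $G_0$ \\
\hline
best earlier upper bound known to us & $8L^2R^2/(\beta N^2)$ & $2LD_xD_y/N$ \\
our upper bound & $2L^2R^2/(\beta (N-1)^2)$ & $LD_xD_y/(N-1)$ \\
our lower bound & $2L^2R^2/(\beta (N+4)^2)$ & $LD_xD_y/(N-1)$ \\
best earlier lower bound known to us & $L^2R^2/(2\beta N^2)$ & $LD_xD_y/N$ \\
\hline
\end{tabular}
\end{center}

\paragraph{Other related works}
PDHG and its ergodic rate are due to Chambolle and Pock \cite{CP11}. Their over-relaxed variant \cite{CP16} gives the entry $2LD_xD_y/N$ as the relaxation parameter tends to 2. O'Connor and Vandenberghe \cite{OV20} identified PDHG with Douglas-Rachford splitting on a lifted problem. The two steps that we alternate correspond to the Peaceman-Rachford reflections \cite{LM79} of that problem.

Averaging with the initial point, or anchoring, goes back to Halpern \cite{Hal67}. Its tight rate for one nonexpansive map was found by Lieder \cite{Lie21} and Kim \cite{Kim21}, and Park and Ryu \cite{PR22} proved that this rate is exactly optimal. The certificate~\eqref{eq:certificate} below has the form of the potentials in \cite{Dia20,YR21,PR22}. Anchoring after each of two resolvents has also been used to find a common zero of two operators; see \cite{DP21}. What is new in our algorithm is the weights, the output step and the resulting constant.

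The closest algorithm is reflected Halpern PDHG, which anchors after a full iteration. After $K$ iterations its residual is at most $\|P\|^{1/2}\|z_0-z_*\|_P/K$, where $P$ is the metric of PDHG \cite{LY24,SYZZ25,LCYW26}. With step sizes $1/L$ we have $\|P\| \leq 2L$, which gives $2LR/K = 4LR/N$. The optimality result of \cite{PR22} concerns the fixed point residual of a black-box map and does not cover this change of metric. Section~\ref{sec:toy} shows that the loss really occurs.

Lower bounds in this area descend from Nemirovsky's analysis of linear equations by Chebyshev polynomials \cite{Nem92}; see \cite{OX21} for saddle point problems and \cite{DEM26} for randomized linear solvers. Yoon and Ryu \cite{YR21} obtain a residual of at least $LR/(2\lfloor k/2\rfloor+1)$ after $k$ rounds, where a round evaluates both partial gradients at a point chosen beforehand. In PDHG and in our algorithm, each product depends on the previous one. Every product then counts as a round, and their bound reads about $LR/N$. We gain a factor 2 against such sequential algorithms. We use the resisting oracle technique of \cite{NY83}, and our matrices are built from two Chebyshev-type chains that the algorithm is allowed to mix.

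\section{Problem}

Let $\mathcal X = \mathbb R^n$, $\mathcal Y = \mathbb R^m$ and $\mathcal Z = \mathcal X \times \mathcal Y$. We consider
\[
\min_{x \in \mathcal X} \max_{y \in \mathcal Y} \; f(x) + \langle Ax, y\rangle - g^*(y)
\]
with $f$ and $g^*$ proper, convex and lower semicontinuous, and we suppose that a saddle point exists. The notation follows \cite{Fer25}: $\mathcal Z_*$ is the set of saddle points and, for $z = (x,y)$, $F(z) = f(x)+g^*(y)$ and $Mz = (-A^\top y, Ax)$. For a pair $\beta = (\beta_x,\beta_y)$ we write $\|z\|_\beta^2 = \beta_x\|x\|^2+\beta_y\|y\|^2$, and pairs are inverted coordinatewise. The self-centered smoothed gap is
\[
G_\beta(z) = \sup_{z' \in \mathcal Z} \; \mathcal G(z,z') - \frac12\|z-z'\|_\beta^2 , \qquad \text{where} \quad \mathcal G(z,z') = F(z) - F(z') + \langle Mz,z'\rangle ,
\]
and $G_0$ is the duality gap. A \emph{residual} at $z$ is an element of $\partial F(z) - Mz$. Saddle points are the points at which 0 is a residual.

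A \emph{product} is one multiplication of a vector by $A$ or by $A^\top$. In the lower bounds, an algorithm receives $f$, $g^*$, an initial point $z_0$ and the constants that define the problem class, including a bound $L \geq \|A\|$. It may compute anything from these data, but it learns about $A$ only through products, which it chooses adaptively and deterministically. We make no linear span assumption. Worst cases are taken over all dimensions.

Step sizes are denoted by $\gamma = (\gamma_x,\gamma_y)$ and satisfy $\gamma_x\gamma_y\|A\|^2 \leq 1$. The change of variables
\begin{equation}\label{eq:scaling}
\tilde x = x/\sqrt{\gamma_x}, \quad \tilde y = y/\sqrt{\gamma_y}, \quad \tilde f(\tilde x) = f(x), \quad \tilde g^*(\tilde y) = g^*(y), \quad \tilde A = \sqrt{\gamma_x\gamma_y}\, A
\end{equation}
preserves $\mathcal G$ and the pairing between residuals and points. It turns $\|z\|_{\gamma^{-1}}$ and, for a residual $r$, $\|r\|_\gamma$ into Euclidean norms. We use it to reduce proofs to the \emph{normalized case} $\gamma = (1,1)$, $\|A\|\leq 1$.

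\section{Basic properties}

We first recall the standard fact that residuals control gaps.

\begin{proposition}\label{prop:gap}
Let $r$ be a residual at $z$. For all $z' \in \mathcal Z$, $z_* \in \mathcal Z_*$ and $\beta > 0$,
\[
\mathcal G(z,z') \leq \langle r, z-z'\rangle, \qquad \langle r, z-z_*\rangle \geq 0, \qquad G_\beta(z) \leq \frac12\|r\|^2_{\beta^{-1}} .
\]
The last inequality is an equality if $F$ is linear.
\end{proposition}
\begin{proof}
We have $F(z)-F(z') \leq \langle r+Mz, z-z'\rangle$, with equality for linear $F$, and $\langle Mz,z\rangle = 0$. This gives the first inequality. The second follows because $\mathcal G(z,z_*) \geq 0$. For the third, we maximize $\langle r,z-z'\rangle - \frac12\|z-z'\|^2_\beta$ over $z'$.
\end{proof}

For $u = (u_x,u_y) \in \mathcal Z$, we define two proximal points and two reflections:
\begin{align*}
X(u) &= \prox_{\gamma_x f}(u_x - \gamma_x A^\top u_y), & S_-u &= (2X(u)-u_x,\; u_y), \\
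Y(u) &= \prox_{\gamma_y g^*}(u_y + \gamma_y A u_x), & S_+u &= (u_x,\; 2Y(u)-u_y).
\end{align*}
Each reflection costs one product and one proximal operator, and both commute with~\eqref{eq:scaling}. In the normalized case, we set
\[
P_\pm z = (x \pm A^\top y,\; y \pm Ax), \qquad |z|_\pm^2 = \langle P_\pm z,z\rangle = \|z\|^2 \pm 2\langle Ax,y\rangle .
\]
The matrices $P_\pm$ are symmetric positive semidefinite. Each may have norm 2, but $P_+ + P_- = 2I$. Our gain over the usual analysis comes from giving them equal roles.

\begin{proposition}\label{prop:reflections}
In the normalized case, the following holds for all $u,u' \in \mathcal Z$.
\begin{enumerate}
\item[(i)] $|S_-u - S_-u'|_+ \leq |u-u'|_-$ and $|S_+u-S_+u'|_- \leq |u-u'|_+$.
\item[(ii)] The point $z = (X(u),Y(u'))$ has a residual $r$ such that, for all $z' \in \mathcal Z$,
\begin{align}
2\|r\|^2 &\leq |u - S_+u'|_-^2 + |u'-S_-u|_+^2, \label{eq:rnorm}\\
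4\langle r,z-z'\rangle &= |u-z'|_-^2 - |S_-u-z'|_+^2 + |u'-z'|_+^2 - |S_+u'-z'|_-^2 . \label{eq:rpairing}
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
The optimality conditions of the proximal operators read
\[
\sigma_x(u) := u_x - A^\top u_y - X(u) \in \partial f(X(u)), \qquad \sigma_y(u) := u_y + Au_x - Y(u) \in \partial g^*(Y(u)).
\]
Expanding the squares gives
\begin{align*}
|u-u'|_-^2 - |S_-u-S_-u'|_+^2 &= 4\langle X(u)-X(u'), \sigma_x(u)-\sigma_x(u')\rangle, \\
|u-u'|_+^2 - |S_+u-S_+u'|_-^2 &= 4\langle Y(u)-Y(u'), \sigma_y(u)-\sigma_y(u')\rangle,
\end{align*}
so (i) follows from the monotonicity of subdifferentials.

For (ii), write $z = (x,y)$, $\sigma = (\sigma_x(u),\sigma_y(u'))$ and $r = \sigma - Mz$. Let
\[
d = u - S_+u' = (u_x-u'_x,\; u_y+u'_y-2y), \qquad d' = u'-S_-u = (u_x+u'_x-2x,\; u'_y-u_y).
\]
Then $P_-d + P_+d' = 2(\sigma_x(u) + A^\top y,\; \sigma_y(u') - Ax) = 2r$. By the Cauchy-Schwarz inequality and $|r|_-^2+|r|_+^2 = 2\|r\|^2$,
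\[
2\|r\|^2 = \langle P_-d,r\rangle + \langle P_+d',r\rangle \leq \big(|d|_-^2+|d'|_+^2\big)^{1/2}\sqrt2\,\|r\| ,
\]
which is~\eqref{eq:rnorm}. Finally, for $z' = (x',y')$,
\begin{align*}
|u-z'|_-^2 - |S_-u-z'|_+^2 &= 4\langle x-x', \sigma_x(u) + A^\top y'\rangle, \\
|u'-z'|_+^2 - |S_+u'-z'|_-^2 &= 4\langle y-y', \sigma_y(u') - Ax'\rangle .
\end{align*}
The sum is $4\langle z-z', \sigma - Mz'\rangle$, and this equals $4\langle z-z', r\rangle$ because $M$ is skew-symmetric.
\end{proof}

\section{Anchored alternating reflections}

Let $S_k = S_-$ for odd $k$ and $S_k = S_+$ for even $k$. In Algorithm~\ref{alg:main}, the sequence $(u_k)$ does not depend on the output lines, which need only be executed when an answer is wanted. One coordinate of $z_k$ is a by-product of the computation of $v_k$. Hence $z_k$ costs $k+1$ products and $k+1$ proximal operators in total. Neither a horizon nor a smoothing sequence has to be chosen.

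\begin{algorithm}
\begin{align*}
&u_0 = u_1 = z_0 \in \mathcal Z \\
&\forall k \geq 1: \\
&\qquad v_k = S_k u_k \\
&\qquad u_{k+1} = \tfrac{k}{k+1}\, v_k + \tfrac{1}{k+1}\, z_0 \\
&\text{Output at step } k: \\
&\qquad \hat u_k = \tfrac12\, v_k + \tfrac{k-1}{2k}\, u_{k-1} + \tfrac{1}{2k}\, z_0 \\
&\qquad z_k = (X(u_k),Y(\hat u_k)) \text{ if $k$ is odd}, \qquad z_k = (X(\hat u_k),Y(u_k)) \text{ if $k$ is even}
\end{align*}
\caption{Anchored alternating reflections}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\gamma_x\gamma_y\|A\|^2 \leq 1$. For every $k \geq 1$, the output $z_k$ of Algorithm~\ref{alg:main} has a residual $r_k$ such that
\begin{equation}\label{eq:certificate}
\frac k2 \|r_k\|_\gamma^2 \leq \langle r_k, z_0 - z_k\rangle .
\end{equation}
Consequently, for all $z_* \in \mathcal Z_*$, $\beta > 0$ and $z' \in \mathcal Z$,
\[
\|r_k\|_\gamma \leq \frac{2\|z_0-z_*\|_{\gamma^{-1}}}{k}, \qquad
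G_\beta(z_k) \leq \frac{2\|z_0-z_*\|^2_{\gamma^{-1}}}{\min(\beta_x\gamma_x,\beta_y\gamma_y)\,k^2}, \qquad
\mathcal G(z_k,z') \leq \frac{\|z_0-z'\|^2_{\gamma^{-1}}}{2k} .
\]
\end{theorem}
\begin{proof}
We work in the normalized case. Write $|\cdot|_k = |\cdot|_-$ for odd $k$ and $|\cdot|_k = |\cdot|_+$ for even $k$, and let $\langle\cdot,\cdot\rangle_k$ be the corresponding bilinear form. By Proposition~\ref{prop:reflections}(i), $S_k$ is nonexpansive from $|\cdot|_k$ to $|\cdot|_{k+1}$. Set $\hat v_k = S_{k+1}\hat u_k$ and $v_0 = z_0$. To lighten the formulas, we subtract $z_0$ from all the points $u_k$, $v_k$, $\hat u_k$, $\hat v_k$ and keep their names. Then
\[
u_0 = v_0 = 0, \qquad k\,u_k = (k-1)v_{k-1}, \qquad 2k\,\hat u_k = k\,v_k + (k-1)u_{k-1} \qquad (k \geq 1).
\]

We begin with a Lyapunov function. Define $c_0 = 0$ and, for $k \geq 1$,
\[
c_k = \frac{2k}{k+1}|v_k|_{k+1}^2, \qquad \Delta_k = (k^2-1)|u_{k+1}-u_{k-1}|^2_{k+1}, \qquad \mathcal L_k = \Delta_k - c_k - c_{k-1} .
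\]
Substituting $u_{k+1} = \frac{k}{k+1}v_k$ and using $\frac{(k-1)k^2-2k}{k+1} = k(k-2)$, we obtain
\begin{equation}\label{eq:expand}
\Delta_k - c_k = k(k-2)|v_k|^2_{k+1} - 2k(k-1)\langle v_k,u_{k-1}\rangle_{k+1} + (k^2-1)|u_{k-1}|^2_{k+1} .
\end{equation}
For $k \geq 2$, we substitute $u_{k-1} = \frac{k-2}{k-1}v_{k-2}$ in~\eqref{eq:expand}. Since $\frac{(k+1)(k-2)^2 + 2(k-2)}{k-1} = k(k-2)$, this yields
\[
\Delta_k - c_k + c_{k-2} = k(k-2)|v_k-v_{k-2}|^2_{k+1} .
\]
As $\Delta_{k-1} = k(k-2)|u_k-u_{k-2}|_k^2$, it follows that
\[
\mathcal L_k - \mathcal L_{k-1} = k(k-2)\big(|v_k-v_{k-2}|^2_{k+1} - |u_k-u_{k-2}|^2_k\big) \leq 0 .
\]
Indeed, the factor $k(k-2)$ vanishes for $k=2$, and for $k \geq 3$ we use the nonexpansiveness of $S_k = S_{k-2}$. Therefore $\mathcal L_k \leq \mathcal L_1 = -c_1 \leq 0$ for all $k \geq 1$.

We now turn to the output step, which rests on two identities:
\begin{align}
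k|\hat u_k - v_k|^2_{k+1} + |\hat u_k|^2_{k+1} - |v_k|^2_{k+1} + (k-1)|\hat u_k - u_{k-1}|^2_{k+1} &= \frac{\Delta_k-c_k}{2k}, \label{eq:id1}\\
k|u_k - \hat v_k|^2_k + |u_k|^2_k - |\hat v_k|^2_k - (k-1)|\hat v_k - v_{k-1}|^2_k &= -\frac{c_{k-1}}{2k}. \label{eq:id2}
\end{align}
By the definition of $\hat u_k$, the left hand side of~\eqref{eq:id1} equals
\[
(k-1)\big(|v_k|^2_{k+1} + |u_{k-1}|^2_{k+1}\big) - \frac{1}{2k}\big|k v_k + (k-1)u_{k-1}\big|^2_{k+1},
\]
and multiplying this by $2k$ gives~\eqref{eq:expand}. In~\eqref{eq:id2}, the terms that are quadratic in $\hat v_k$ cancel, and so do the linear ones because $ku_k = (k-1)v_{k-1}$. What remains is
\[
(k+1)|u_k|_k^2 - (k-1)|v_{k-1}|_k^2 = -\frac{k-1}{k^2}|v_{k-1}|^2_k = -\frac{c_{k-1}}{2k} .
\]

The nonexpansiveness of $S_{k+1} = S_{k-1}$ gives $(k-1)|\hat v_k - v_{k-1}|^2_k \leq (k-1)|\hat u_k-u_{k-1}|^2_{k+1}$, an inequality that is trivial for $k=1$. Adding~\eqref{eq:id1} and~\eqref{eq:id2}, we thus get
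\[
k\big(|u_k-\hat v_k|_k^2 + |\hat u_k-v_k|^2_{k+1}\big) + \big(|u_k|_k^2 - |v_k|^2_{k+1} + |\hat u_k|^2_{k+1} - |\hat v_k|^2_k\big) \leq \frac{\mathcal L_k}{2k} \leq 0 .
\]
We apply Proposition~\ref{prop:reflections}(ii) to the two points that define $z_k$, with $z' = z_0$. The first bracket is at least $2\|r_k\|^2$ and the second equals $4\langle r_k,z_k-z_0\rangle$. This proves~\eqref{eq:certificate}.

The consequences follow from Proposition~\ref{prop:gap}. First, $\frac k2\|r_k\|_\gamma^2 \leq \langle r_k,z_0-z_*\rangle \leq \|r_k\|_\gamma\|z_0-z_*\|_{\gamma^{-1}}$. Second, $\|r_k\|^2_{\beta^{-1}} \leq \|r_k\|^2_\gamma/\min(\beta_x\gamma_x,\beta_y\gamma_y)$. Third,
\[
\mathcal G(z_k,z') \leq \langle r_k,z_0-z'\rangle - \frac k2\|r_k\|_\gamma^2 \leq \frac{1}{2k}\|z_0-z'\|^2_{\gamma^{-1}} . \qedhere
\]
\end{proof}

For a given $\beta$ and $L \geq \|A\|$, the natural step sizes and the resulting bound are
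\begin{equation}\label{eq:aligned}
\gamma = \frac1L\Big(\sqrt{\beta_y/\beta_x},\; \sqrt{\beta_x/\beta_y}\Big), \qquad G_\beta(z_k) \leq \frac{2L^2\|z_0-z_*\|^2_\beta}{\beta_x\beta_y\,k^2} .
\end{equation}
These step sizes depend only on the ratio $\beta_x/\beta_y$, so a single run covers all multiples of $\beta$.

Let us compare this with \cite[Theorem 2]{Fer25} at equal cost. That theorem uses $\beta_K = \beta_0 b/(K+b)$ with $b \geq 2$, and $K$ iterations require $4K$ products. Its bound on $G_{\beta_K}$ is at least $\frac b2 (K+b-2)^{\bar c-1}H$, where $H = \|A\|^2\|z_0-z_*\|^2_{\beta_0}/(\beta_{x,0}\beta_{y,0})$. With the same number of products, \eqref{eq:aligned} gives
\[
G_{\beta_K}(z_{4K-1}) \leq \frac{2(K+b)}{b(4K-1)^2}\,H .
\]
Since $(K+b)(K+b-2) \leq b^2K^2$ and $4K-1 \geq 3K$, our bound is smaller for every $K \geq 1$, by a factor of at least $\frac94(K+b-2)^{\bar c}$.

\section{Lower bounds}

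In this section, an adversary builds the matrix while the algorithm runs. We describe its strategy and then derive two theorems from it. Fix the number $N$ of products and let $\mathcal X = \mathcal Y = \mathbb R^{2N+5}$.

The adversary works in an auxiliary space with an orthonormal basis of $N+4$ vectors. A basis vector is \emph{fresh} until it is used, at which time it receives a sign. Let $E$ be the span of the used vectors and let $J$ be the diagonal operator of their signs. The adversary maintains linear maps $\Phi:\mathcal X \to E$ and $\Psi:\mathcal Y\to E$ and subspaces $O_x, O_y$ of $E$, all initially zero.

To \emph{attach} $h \in E$ to $\Phi$ means to replace $\Phi$ by $\Phi + h\xi^\top$. Here $\xi \in \mathcal X$ is a unit vector orthogonal to the previous vectors $\xi$ and to all the vectors of $\mathcal X$ that the algorithm has submitted so far, as queries or as output. Attaching $h$ to $\Psi$ is defined in the same way, with a unit vector $\zeta \in \mathcal Y$. There will be at most $N+4$ attachments to each map and at most $N+1$ submitted vectors in each space, so the dimension is large enough. The three \emph{primal moves} are as follows.
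\begin{itemize}
\item \emph{Opening.} Give a fresh vector $e$ the sign $-1$, attach $e$ to $\Phi$, and add $e$ to $O_x$.
\item \emph{Extension along a unit vector $o \in O_y$.} Give a fresh vector $e$ the sign $-1$, attach $(o+e)/\sqrt2$ to $\Phi$, replace $O_y$ by $O_y\cap o^\perp$, and add $e$ to $O_x$.
\item \emph{Closing along a unit vector $o \in O_y$.} Attach $o$ to $\Phi$ and replace $O_y$ by $O_y \cap o^\perp$.
\end{itemize}
The \emph{dual moves} are obtained by exchanging $(\Phi,O_x,-1)$ and $(\Psi,O_y,+1)$. All moves preserve the relations
\[
O_x \subseteq \ker(J+I) \cap \ker\Psi^\top, \qquad O_y \subseteq \ker(J-I)\cap\ker\Phi^\top .
\]
It follows that the vectors attached to $\Phi$ are orthonormal, and so are those attached to $\Psi$. The final matrix is $A = \Psi^\top\Phi$, and it satisfies $\|A\| \leq 1$.

When the algorithm asks for $Aq$, the adversary projects $\Phi q$ on $O_x$. If the projection is nonzero, it makes a dual extension along that direction. It then returns $\Psi^\top\Phi q$, computed with the current maps. This answer is correct for the final matrix. Indeed, later vectors $\xi$ are orthogonal to $q$, so $\Phi q$ will not change. Moreover, every vector attached to $\Psi$ later lies in the span of the current $O_x$ and of the currently fresh vectors, and $\Phi q$ is now orthogonal to both. A request for $A^\top q$ is treated symmetrically. Thus \emph{each product causes at most one extension}.

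Call $w \in E$ a \emph{wave} if
\[
\langle w,e\rangle = \langle w,o\rangle \text{ for each primal extension } (o,e), \qquad \langle w,e\rangle = -\langle w,o\rangle \text{ for each dual extension } (o,e).
\]
A wave is determined by its coordinates on the vectors used in openings, and these coordinates are arbitrary. It is continued in a unique way when a new extension is made.

\begin{lemma}\label{lem:waves}
Suppose that the adversary starts with $d$ openings, which use $e_1,\dots,e_d$, and makes no other opening. Let $w_1,\dots,w_d$ be the waves such that $\langle w_i,e_j\rangle = \delta_{ij}$ for $j \leq d$.
\begin{enumerate}
\item[(i)] After $\ell$ extensions and before any closing, the projections $\pi_1,\dots,\pi_d$ of these waves on $O = O_x\oplus O_y$ form an orthonormal basis of $O$, and $\sum_i\|w_i\|^2 = d+\ell$.
\item[(ii)] Suppose that $O = \{0\}$ at the end. For a wave $w$, let $x_w = \Phi^\top w$ and $y_w = \Psi^\top Jw$. Then $\|x_w\| = \|y_w\| = \|w\|$ and
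\[
Ax_w = \sum \langle w,h\rangle\,\zeta, \qquad A^\top y_w = \sum\langle Jw,h\rangle\,\xi .
\]
The first sum runs over the pairs $(h,\zeta)$ of the dual openings and closings, and the second over the pairs $(h,\xi)$ of the primal openings and closings.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) holds for $\ell=0$. An extension replaces $\pi_i$ by $\pi_i - \langle\pi_i,o\rangle o \pm \langle\pi_i,o\rangle e$, with the same sign for all $i$. This is the image of $\pi_i$ by an isometry from the old space $O$ onto the new one. The extension also adds $\sum_i\langle\pi_i,o\rangle^2 = 1$ to $\sum_i\|w_i\|^2$.

For (ii), the vectors $e$ of the primal openings and extensions form an orthonormal basis of $\ker(J+I)$. Since $O_y = \{0\}$ at the end, the vectors $o$ of the primal extensions and closings form an orthonormal basis of $\ker(J-I)$. Hence the orthogonal complement in $E$ of the range of $\Phi$ is spanned by the vectors $o-e$ of the primal extensions. The wave $w$ is orthogonal to them, so $\Phi x_w = w$ and $\|x_w\| = \|w\|$. Similarly, the complement of the range of $\Psi$ is spanned by the vectors $o-e$ of the dual extensions. For these, $\langle Jw,o-e\rangle = -\langle w,o+e\rangle = 0$, so $\Psi y_w = Jw$ and $\|y_w\| = \|w\|$.

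Therefore $Ax_w = \Psi^\top w$ and $A^\top y_w = \Phi^\top Jw$. Extensions do not contribute to these vectors, because $\langle w,o+e\rangle = 0$ for a dual extension and $\langle Jw,o+e\rangle = \langle w,o-e\rangle = 0$ for a primal one.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\beta>0$, $L>0$, $R>0$ and $N \geq 2$. Let $\mathcal E_\beta(N)$ be the infimum, over deterministic algorithms that use at most $N$ products, of the worst case value of $G_\beta$ at the output, over all problems such that $\|A\|\leq L$ and $\|z_0-z_*\|_\beta \leq R$ for some $z_* \in \mathcal Z_*$. Then
\[
\frac{2L^2R^2}{\beta_x\beta_y(N+4)^2} \;\leq\; \mathcal E_\beta(N) \;\leq\; \frac{2L^2R^2}{\beta_x\beta_y(N-1)^2} .
\]
The lower bound already holds for $z_0 = 0$, linear $f$ and $g^*$, and $n=m=2N+5$.
\end{theorem}
\begin{proof}
The upper bound is~\eqref{eq:aligned} with $k = N-1$. For the lower bound, we first consider the normalized case. Given $\rho>0$, we construct a problem that has a saddle point of norm at most $\rho$ and whose residual at the output has norm at least $2\rho/(N+4)$.

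Before the algorithm starts, the adversary makes a dual opening, with pair $(e_1,\zeta_0)$, and a primal opening, with pair $(e_2,\xi_0)$. It announces $z_0 = 0$ and
\[
f(x) = \lambda\langle\xi_0,x\rangle, \qquad g^*(y) = \lambda\langle\zeta_0,y\rangle, \qquad \lambda = \rho/\sqrt{N+4} .
\]
It answers the $N$ queries as described above and receives the output $z = (x,y)$.

Two further extensions are enough to arrange that $\pi_1 \in O_y$ and $\pi_2 \in O_x$. Indeed, if $O_x$ and $O_y$ both have dimension one, any extension makes one of them equal to $O$. If then $O = O_y$, we extend along $\pi_2$, and if $O = O_x$, we extend along $\pi_1$. Lemma~\ref{lem:waves}(i) now gives
\[
\|w_1\|^2+\|w_2\|^2 \leq N+4, \qquad \langle w_i,\pi_j\rangle = \delta_{ij} .
\]
The adversary finishes with a primal closing, with pair $(\pi_1,\bar\xi)$, and a dual closing, with pair $(\pi_2,\bar\zeta)$. These moves come after the output, so $\langle\bar\xi,x\rangle = \langle\bar\zeta,y\rangle = 0$. By Lemma~\ref{lem:waves}(ii),
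\[
Ax_{w_1} = \zeta_0, \qquad A^\top y_{w_1} = \bar\xi, \qquad Ax_{w_2} = \bar\zeta, \qquad A^\top y_{w_2} = -\xi_0 .
\]
In addition, $\langle\zeta_0,y_{w_1}\rangle = \langle e_1,Jw_1\rangle = 1$ and $\langle\xi_0,x_{w_2}\rangle = \langle e_2,w_2\rangle = 1$.

The only residual at $z$ is $r = (r_x,r_y) = (\lambda\xi_0 + A^\top y,\; \lambda\zeta_0 - Ax)$. The same formula shows that $z_* = \lambda(x_{w_1},y_{w_2})$ is a saddle point, and $\|z_*\|^2 \leq \lambda^2(N+4) = \rho^2$. At the output,
\[
\langle r_x,x_{w_2}\rangle = \lambda + \langle y,\bar\zeta\rangle = \lambda, \qquad \langle r_y,y_{w_1}\rangle = \lambda - \langle x,\bar\xi\rangle = \lambda .
\]
Hence
\[
\|r\|^2 \geq \frac{\lambda^2}{\|w_2\|^2} + \frac{\lambda^2}{\|w_1\|^2} \geq \frac{4\lambda^2}{\|w_1\|^2+\|w_2\|^2} \geq \frac{4\rho^2}{(N+4)^2} .
\]

For general $\beta$ and $L$, we take $\gamma$ as in~\eqref{eq:aligned} and undo the change of variables~\eqref{eq:scaling}. With $\nu = \sqrt{\beta_x\beta_y}/L$, we have $\beta_x\gamma_x = \beta_y\gamma_y = \nu$. The choice $\rho^2 = R^2/\nu$ ensures that $\|z_*\|_\beta^2 = \nu\|z_*\|^2_{\gamma^{-1}} \leq R^2$. Since $F$ is linear, Proposition~\ref{prop:gap} gives
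\[
G_\beta(z) = \frac{\|r\|^2_\gamma}{2\nu} \geq \frac{2R^2}{\nu^2(N+4)^2} . \qedhere
\]
\end{proof}

In terms of accuracy, let $Q = \big\lceil LR\sqrt{2/(\beta_x\beta_y\epsilon)}\,\big\rceil$. Algorithm~\ref{alg:main} guarantees $G_\beta \leq \epsilon$ with $Q+1$ products, and no deterministic algorithm does so with fewer than $Q-4$. The proof gives the same conclusion for the KKT residual: under $\|z_0-z_*\| \leq R$, its minimax Euclidean norm lies between $2LR/(N+4)$ and $2LR/(N-1)$.

For the unsmoothed gap, the two bounds coincide.

\begin{theorem}\label{thm:exact}
Let $L,D_x,D_y>0$ and $N \geq 2$. Consider the problems such that $\|A\| \leq L$ and $\dom f$, $\dom g^*$ lie in the closed balls of radii $D_x$, $D_y$ centered at $x_0$, $y_0$. The smallest worst case duality gap that a deterministic algorithm can guarantee with $N$ products is exactly
\[
\frac{LD_xD_y}{N-1} .
\]
It is attained by Algorithm~\ref{alg:main} with $\gamma = \big(\frac{D_x}{LD_y},\frac{D_y}{LD_x}\big)$.
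\end{theorem}
\begin{proof}
With these step sizes, $\|z_0-z'\|^2_{\gamma^{-1}} \leq 2LD_xD_y$ on $\dom F$. Theorem~\ref{thm:upper} thus gives $G_0(z_{N-1}) \leq LD_xD_y/(N-1)$.

Rescaling $x$, $y$ and $A$ shows that the minimax value has the form $\kappa_N LD_xD_y$. To bound $\kappa_N$ from below, fix $\Lambda>0$ and take $L = 1+1/\Lambda$ and $D_x = D_y = \sqrt{N-1}$. We add one coordinate to the primal and to the dual space. Let $B$ be the ball of radius $\sqrt{N-1}$ centered at the origin of $\mathbb R^{2N+5}$. Both $f$ and $g^*$ are the indicator of $\{\Lambda\}\times B$, and $x_0 = y_0 = (\Lambda,0)$. Exchanging the primal and dual variables and replacing the matrix by minus its transpose preserves these data and the gap. We may therefore assume that the first product is with the transpose. We may also assume that exactly $N$ products are requested.

The matrix will be
\[
\hat A(\tau,x) = \Big(0,\; Ax - \frac{\tau}{\Lambda}\zeta_0\Big), \qquad \hat A^\top(\tau,y) = \Big(-\frac{\langle\zeta_0,y\rangle}{\Lambda},\; A^\top y\Big),
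\]
where $A$ and the unit vector $\zeta_0$ are built by the adversary from the last $2N+5$ coordinates of the submitted vectors. Then $\|\hat A\| \leq L$, and the coupling equals $\langle Ax-\zeta_0,y\rangle$ on the domains.

The adversary answers 0 to the first query. This is correct because all the vectors $\zeta$, including $\zeta_0$, will be orthogonal to that query. After receiving the second query, it makes a dual opening, with pair $(e_1,\zeta_0)$, and from then on it follows the usual rule. The second query $q$ causes no extension, since $\Phi = 0$ and, if $q \in \mathcal Y$, $\Psi q = 0$. There are thus at most $N-2$ extensions, and Lemma~\ref{lem:waves}(i) gives $\|w\|^2 \leq N-1$ for the wave $w = w_1$.

If the output is outside $\dom F$, its gap is infinite. Otherwise it has the form $((\Lambda,x),(\Lambda,y))$. In either case the adversary ends by closing along $\pi_1$. By Lemma~\ref{lem:waves}(ii), a primal closing gives $Ax_w = \zeta_0$ and $A^\top y_w = \bar\xi$, with $\bar\xi \perp x$. A dual closing gives $Ax_w = \zeta_0+\bar\zeta$ and $A^\top y_w = 0$, with $\bar\zeta\perp y$. Both $x_w$ and $-y_w$ belong to $B$, so in both cases the gap is at least
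\[
\langle Ax-\zeta_0,-y_w\rangle - \langle Ax_w-\zeta_0,y\rangle = \langle\zeta_0,y_w\rangle = 1 .
\]
We conclude that $\kappa_N(1+1/\Lambda)(N-1) \geq 1$, and we let $\Lambda$ tend to infinity.
\end{proof}

\section{Restarted anchored alternating reflections}

Theorem~\ref{thm:upper} also improves the restart result \cite[Theorem 3]{Fer25}, and we keep the halving rule used there. Fix $\beta > 0$, take $\gamma$ as in~\eqref{eq:aligned}, and let $z^{(0)} = z_0$ and $\epsilon_s = 2^{-s}G_\beta(z_0)$. In epoch $s$, we run Algorithm~\ref{alg:main} from $z^{(s)}$ and form the output at steps $k = 1,2,4,8,\dots$. The first output such that $G_\beta(z_k) \leq \epsilon_{s+1}$ becomes $z^{(s+1)}$.

\begin{theorem}\label{thm:restart}
Suppose that $G_\beta(z) \geq \frac{\eta}{p}\dist(z,\mathcal Z_*)^p$ for all $z$, where $p \geq 2$ and $\eta>0$. Let $0<\epsilon<G_\beta(z_0)<\infty$ and set
\[
S = \Big\lceil\log_2\frac{G_\beta(z_0)}{\epsilon}\Big\rceil, \qquad C = \frac{2L(p/\eta)^{1/p}}{\sqrt{\min(\beta_x,\beta_y)}}, \qquad \alpha = \frac12-\frac1p .
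\]
Then $G_\beta(z^{(S)}) \leq \epsilon$, and the total number of products is at most
\[
\begin{cases}
2+4S+8CS & \text{if } p=2,\\[1mm]
2+4S+\dfrac{8C\epsilon^{-\alpha}}{1-2^{-\alpha}} & \text{if } p>2 .
\end{cases}
\]
\end{theorem}
\begin{proof}
At the start of epoch $s$, we have $\dist(z^{(s)},\mathcal Z_*)^2 \leq (p\epsilon_s/\eta)^{2/p}$. By~\eqref{eq:aligned}, $G_\beta(z_k) \leq C^2\epsilon_s^{2/p}/(2k^2)$, so the test succeeds as soon as $k \geq C\epsilon_s^{-\alpha}$. The epoch therefore ends at some $k \leq 1+2C\epsilon_s^{-\alpha}$. Each test needs one product for the output and two for $G_\beta$, so the epoch uses $k+3(1+\log_2k) \leq 4k$ products. We sum over $s<S$, using $\epsilon_s > 2^{S-1-s}\epsilon$, and add two products for $G_\beta(z_0)$.
\end{proof}

The bounds of \cite[Theorem 3]{Fer25} scale as $\eta^{-1/(1-\bar c)}\log(1/\epsilon)$ for $p=2$ and as $\epsilon^{-2\alpha/(1-\bar c)}$ for $p>2$. Ours scale as $\eta^{-1/2}\log(1/\epsilon)$ and $\epsilon^{-\alpha}$. The same argument applied to Halpern PDHG would give these exponents too, so the advance over that method lies in Theorems~\ref{thm:upper} to~\ref{thm:exact}.

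\section{Comparison on a toy problem}\label{sec:toy}

We check that a sharper analysis of reflected Halpern PDHG could not give Theorem~\ref{thm:upper}. With unit step sizes and $u_1 = z_0$, that method reads
\[
\tilde z_j = \big(X(u_j),\,Y(S_-u_j)\big), \qquad u_{j+1} = \tfrac{j}{j+1}(2\tilde z_j-u_j) + \tfrac1{j+1}z_0 ,
\]
and $\tilde z_K$ costs $2K$ products. Let $K \geq 2$, $n=m=1$, $A=1$ and $f=0$, and let $g^*$ be the indicator of $[-t,t]$, where $1 \leq t \leq K/(K-1)$. The unique saddle point is 0. We start from $z_0 = (K/2,-K/2)$, so that $R^2 := \|z_0\|^2 = K^2/2$.

Let $\delta_j$ be the first coordinate of $u_j$ minus the second, and let $\Pi$ be the projection on $[-t,t]$. Then $\tilde z_j = (\delta_j,\Pi\delta_j)$ and $\delta_{j+1} = \frac{j}{j+1}(\delta_j-2\Pi\delta_j)+\frac{K}{j+1}$. By induction, $\delta_j = K-(j-1)t$ for $j \leq K$. Hence $\tilde z_K = (\delta_K,\delta_K)$ with $\delta_K \in [0,1]$.

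For $t>1$, the only residual at $\tilde z_K$ has norm $\sqrt2\,\delta_K$. This tends to $2R/K$ as $t$ decreases to 1, so the known bound for this method is sharp. For $t=1$ and $\beta_x=\beta_y=\beta$, we have $\tilde z_K = (1,1)$ and $G_\beta(\tilde z_K) = 1/(2\beta) = R^2/(\beta K^2)$. With the same $2K$ products, Algorithm~\ref{alg:main} guarantees a residual of at most $2R/(2K-1)$ and a smoothed gap of at most $2R^2/(\beta(2K-1)^2)$. Both are strictly smaller for every $K \geq 2$.

\section{Conclusion}

We have found the deterministic worst case complexity of the self-centered smoothed gap up to five matrix-vector products, and that of the duality gap on bounded domains exactly. One algorithm attains both. Since the hard problems of Theorem~\ref{thm:lower} are linear, general proximable functions cost at most five more products than linear ones in the worst case.

Three questions remain. We do not know the exact value of $\mathcal E_\beta(N)$ for $\beta>0$. Our adversary adapts to the queries and needs a dimension proportional to $N$, so the optimal constant for randomized algorithms, or in small dimension, is not settled here. Finally, our results concern the worst case, and the behavior of Algorithm~\ref{alg:main} inside a practical solver remains to be tested.

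\end{document}
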